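\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Efficient estimation of a hidden stochastic model by contrast minimization when the noise law is unknown: application to the Stochastic Volatility model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parametric nonlinear autoregression is observed with additive i.i.d.\ noise. El Kolei (2013) obtained an asymptotically normal estimator of its parameters when the noise density is known. We show that, for smooth innovations, the noise law need not be known at all. We construct a contrast estimator which is asymptotically normal at rate $\sqrt n$ and attains the exact local asymptotic minimax risk of this semiparametric problem. Identifiability and non-singularity of the information are deduced from conditions on the regression function. If the innovations have an exponential moment, the result holds for every noise law. Heavy-tailed innovations are also covered, provided that the characteristic function of the observations vanishes on no interval. In particular, we obtain an efficient estimator for the log-transformed Stochastic Volatility model with an unspecified law of the return shocks.
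\end{abstract}

\section{Introduction}

We observe $Y_1,\dots,Y_n$ from the \emph{hidden stochastic model}
\begin{equation}\label{mod}
\left\{\begin{array}{l}
Y_i=X_i+\varepsilon_i,\\
X_{i+1}=b_{\phi_0}(X_i)+\sigma_0\xi_{i+1}.
\end{array}\right.
\end{equation}
The Markov chain $(X_i)$ is stationary, and its innovations $\xi_i$ are i.i.d.\ and centered with a given density $g$. The errors $\varepsilon_i$ are i.i.d.\ and independent of the chain. Their law $\nu_0$ is \emph{unknown}. The aim is to estimate $\theta_0=(\phi_0,\sigma_0)\in\Theta\subset\R^r$.

Most results on this model specify the noise law, or place it in a parametric family. This is the case for the likelihood theory of \cite{DMR,DMOH} and for the recent approximate likelihood of \cite{HLY}. It is also the case for deconvolution methods. Comte and Taupin \cite{CT} and Dedecker, Samson and Taupin \cite{DST} estimate $\phi_0$ by deconvolved least squares, with unknown innovations but known noise. El Kolei \cite[Theorem 1.1]{ElK} estimates the whole of $\theta_0$ with a deconvolution contrast and proves consistency and asymptotic normality; see \cite{EP} for a heteroscedastic extension. That theorem requires a known noise density whose Fourier transform has no zero and does not decrease too fast. It assumes that the limit contrast has a unique minimum and an invertible Hessian, and it makes no claim of optimality. For linear $b_\phi$, second-order methods \cite{Cha,HRS} avoid specifying the noise, but they need moments of the noise and use only the autocovariances.

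When the noise is nonparametric, the closest results are the following. Gassiat and Rousseau \cite{GR} obtain an asymptotically normal estimator for a hidden chain with finitely many states. Moss and Rousseau \cite{MR}, building on \cite{GRV}, estimate a transition matrix efficiently, again for finitely many states. For a continuous state space, Gassiat, Le Corff and Leh\'ericy \cite{GLL1} prove identifiability and consistency under a dependence condition, when the Laplace transform of $X_1$ is finite everywhere and has order of growth less than $3$. They point out that a parametric rate hinges on the non-singularity of a Hessian. Logarithmic rates for the density of the signal are given in \cite{GLL2}. We know of no parametric rate for the general nonlinear model (\ref{mod}) with unknown noise, and of no efficiency bound for it.

We prove both here. Our first step is the contrast of \cite{GR}, written for triples of observations. Our second step is a one-step weighted least squares fit of the empirical characteristic function on a growing grid. In parametric models the efficiency of such fits goes back to Feuerverger and McDunnough \cite{FM,Feu}. What is new is the proof that $\theta_0$ is identified, globally and to first order, without any light-tail condition, and the proof that no estimator can do better than this fit when the noise is unknown.\\

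\textbf{Applications:} The result covers the two examples of \cite{ElK}, now with an arbitrary noise law.

\emph{(i) Gaussian AR(1) with measurement noise:} $b_\phi(x)=\phi x$ and $g$ is Gaussian.

\emph{(ii) Stochastic Volatility (SV) model:} the returns are $R_i=\exp(X_i/2)\zeta_i$, with $X_i$ as in (i) and i.i.d.\ shocks $\zeta_i$ of unknown law, and $Y_i=\log R_i^2$.

It also covers threshold and exponential autoregressions, and logistic or Student innovations.\\

\textbf{Organization of the paper:} Section \ref{proc} defines the estimator and Section \ref{asy} states its properties. Section \ref{app} treats the examples. Appendix \ref{tools} recalls the classical results that we use. Appendices \ref{proofs} and \ref{proofapp} contain the proofs.\\

\textbf{Notations:} The Fourier transform of a measure or function $\mu$ is $\mu^*(t)=\int e^{\ii tx}\mu(dx)$. The invariant density of the chain is $f_\theta$. For $\bt\in\R^k$ we set
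\[
e_\bt(y)=\exp\Big(\ii\sum_{j\le k}t_jy_j\Big),\qquad \Phi_\theta(\bt)=\E_\theta\, e_\bt(X_1,\dots,X_k).
\]
We identify $\bt$ with $(\bt,0)$. We write $\cH$ for the space of real-valued finite sums $h=\sum c_\bt e_\bt$, with the norm $|h|^2=\sum|c_\bt|^2$. For a function $h$ of $k$ variables, $h(\Y_i)$ means $h(Y_i,\dots,Y_{i+k-1})$, and
\[
v_{\theta,\nu}(h)=\sum_{j\in\mathbb Z}\Cov_{\theta,\nu}\big(h(\Y_0),h(\Y_j)\big)
\]
is its long-run variance, which is a matrix if $h$ is vector-valued. Unless stated otherwise, $\E$ and $v$ refer to $(\theta_0,\nu_0)$. A function $z$ is Hermitian if $z(-t)=\overline{z(t)}$. Symmetric matrices are ordered as quadratic forms. The constants $c,C>0$ may change from line to line.

\subsection{Procedure: Contrast estimator}\label{proc}

Under $(\theta,\nu)$, the expectation of $e_\bt(\Y_1)$ is $\bP_{\theta,\nu^*}e_\bt$, where
\begin{equation}\label{factor}
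\bP_{\theta,z}\,e_\bt=\Phi_\theta(\bt)\prod_j z(t_j).
\end{equation}
The unknown factor $z=\nu^*$ is first eliminated, and then treated as a nuisance parameter. Put
\[
m=\lfloor n^{3/4}\rfloor,\qquad l=\lfloor n^{1/8}\rfloor,\qquad K=\lceil(\log n)^{1/3}\rceil .
\]

\textbf{The preliminary contrast.} For a function $\Psi$ on $\R^3$, with $\Psi(t)=\Psi(t,0,0)$, let
\[
\cR(\theta,\Psi)(\bt)=\Psi(\bt)\prod_{j=1}^3\Phi_\theta(t_j)-\Phi_\theta(\bt)\prod_{j=1}^3\Psi(t_j).
\]
This vanishes whenever $\Psi$ has the form (\ref{factor}) with $z(0)=1$. Let $\widehat\Psi(\bt)=m^{-1}\sum_{i\le m}e_\bt(\Y_i)$, and let $\|\cdot\|$ be the $\LL_2$ norm for the standard Gaussian measure on $\R^3$. We take a measurable solution of
\[
\tilde\theta\in\arg\min_{\theta\in\Theta}\|\cR(\theta,\widehat\Psi)\|^2,
\]
and we put $\tilde z(t)=\widehat\Psi(t)/\Phi_{\tilde\theta}(t)$ wherever the denominator is not zero.\\

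\textbf{The efficient contrast.} For $k\ge1$ define the grid
\[
T_k(\theta)=\{t\in2^{-k}\mathbb Z:\ |t|\le k,\ |\Phi_\theta(t)|>1/k\},
\]
and let $\cH_k(\theta)$ be the subspace of $\cH$ with frequencies in $T_k(\theta)^k$. The letter $\alpha$ always denotes a Hermitian function with $\alpha(0)=0$. The derivative of (\ref{factor}) in the direction $(u,\alpha)$, where $u\in\R^r$, is
\begin{equation}\label{D}
D_{\theta,z}(u,\alpha)e_\bt=u^\top\nabla_\theta\Phi_\theta(\bt)\prod_jz(t_j)+\Phi_\theta(\bt)\sum_j\alpha(t_j)\prod_{j'\ne j}z(t_{j'}).
\end{equation}
For Hermitian $z$ with $z(0)=1$, (\ref{factor}) and (\ref{D}) define real linear forms in $h$.

Let $\mathbf h$ be the vector formed by the orthonormal basis $1,\sqrt2\cos(\bt^\top y),\sqrt2\sin(\bt^\top y)$ of $\cH_K(\tilde\theta)$. Let $\widehat\Omega$ be the empirical covariance matrix of the vectors
\[
l^{-1/2}\sum_{i=(j-1)l+1}^{jl}\mathbf h(\Y_i),\qquad 1\le j\le m/l,
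\]
and put $\Omega_+=\widehat\Omega+K^{-1}\mathrm{Id}$. Let $\bP_nh$ be the average of $h(\Y_i)$ over $2m<i\le n-K+1$. We view $\alpha$ on $T_K(\tilde\theta)$ as a real vector and write
\[
\Delta=(\bP_n-\bP_{\tilde\theta,\tilde z})\mathbf h,\qquad D_{\tilde\theta,\tilde z}(u,\alpha)\mathbf h=Au+B\alpha .
\]
The matrix $B$ is injective, because $D_{\tilde\theta,\tilde z}(0,\alpha)e_t=\Phi_{\tilde\theta}(t)\alpha(t)$. We minimize the quadratic contrast $(\Delta-Au-B\alpha)^\top\Omega_+^{-1}(\Delta-Au-B\alpha)$ over $(u,\alpha)$ and add the optimal $u$ to $\tilde\theta$. Explicitly, with $M=\Omega_+^{-1}-\Omega_+^{-1}B(B^\top\Omega_+^{-1}B)^{-1}B^\top\Omega_+^{-1}$,
\begin{equation}\label{est}
\widehat I_n=A^\top MA,\qquad \widehat\theta_n=\tilde\theta+\widehat I_n^{-1}A^\top M\Delta .
\end{equation}
If $\widehat I_n$ is singular we set $\widehat\theta_n=\tilde\theta$. Nothing in this construction depends on $\nu_0$.

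\subsection{Asymptotic properties of the Contrast estimator}\label{asy}

The assumptions concern the dynamics \textbf{(D)}, the innovation density \textbf{(G)}, the identification of $\phi$ by the regression function \textbf{(I)}, and the noise \textbf{(N)}.

\begin{description}
\item[(D):] $\Theta$ is a compact convex subset of $\R^{r-1}\times(0,\infty)$, with $\theta_0$ in its interior. The function $b_\phi(x)$ is continuous in $(\phi,x)$ and $C^2$ in $\phi$. For some $\lambda<1$,
\[
|b_\phi(x)|\le\lambda|x|+C,\qquad |\nabla_\phi b_\phi(x)|+|\nabla^2_\phi b_\phi(x)|\le C(1+|x|).
\]
Each $b_\phi$ has, at one point at least, a derivative of modulus less than $1$.

\item[(G):] $g$ is positive and $C^2$, and $\int(1+|x|)^p\,(g+|g'|^pg^{1-p}+|g''|)\,dx<\infty$ for some $p>2$. Moreover $g^*$ has no real zero, and
\begin{equation}\label{decay}
|g^*(t)|\le Ce^{-c(|t|-|s|)}|g^*(s)|\qquad\text{for }|s|\le|t|.
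\end{equation}

\item[(I):] (a) $b_{\phi_0}$ is not constant.

(b) If $b_\phi(\cdot+d)=b_{\phi_0}+d$ for some $d\in\R$, then $\phi=\phi_0$.

(c) If $w^\top\nabla_\phi b_{\phi_0}=d\,(1-b_{\phi_0}')$ as distributions for some $d\in\R$, then $w=0$.

\item[(N):] Either $\E e^{c|\xi_1|}<\infty$ for some $c>0$, or the characteristic function of $Y_1$ vanishes identically on no open interval.
\end{description}

\begin{remark}
Under the first alternative of \textbf{(N)} the law $\nu_0$ is arbitrary. It may be discrete, have no moment, or have a compactly supported characteristic function.

The last condition in \textbf{(D)} follows from the growth bound and the mean value theorem if $b_\phi$ is differentiable on a half-line.

Condition \textbf{(I)}(b) is necessary, since a translation of the chain can be absorbed by the noise, and (c) is its infinitesimal form. Condition (a) cannot be dropped either: if $b_{\phi_0}$ is constant and $g$ is Gaussian, part of $\sigma_0^2$ can be moved into the noise.
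\end{remark}

Write $D=D_{\theta_0,\nu_0^*}$ and define symmetric matrices $I_k$ by
\begin{equation}\label{Ik}
u^\top I_ku=\min_\alpha\ \sup_{h\in\cH_k(\theta_0)}\Big\{2D(u,\alpha)h-v(h)-\frac{|h|^2}{k}\Big\}.
\end{equation}
Thus $I_k$ is the matrix $A^\top MA$ computed at level $k$ from the true quantities. The sequence $(I_k)$ is nondecreasing.

A \emph{loss} is a bounded continuous function $\ell\ge0$ on $\R^r$ with convex symmetric sublevel sets. We put $\mathcal L(\Gamma)=\int\ell\,d\mathcal N(0,\Gamma)$. Let $\mathcal B_\delta$ be the set of all pairs $(\theta,\nu)$ with $\theta\in\Theta$, $|\theta-\theta_0|<\delta$ and $\nu$ within L\'evy distance $\delta$ of $\nu_0$.

\begin{theorem}\label{main}
Assume \textbf{(D)}, \textbf{(G)}, \textbf{(I)} and \textbf{(N)}. Then $I=\lim_kI_k$ is finite and positive definite. Put $\Sigma=I^{-1}$.
\begin{enumerate}
\item[(i)] The estimator (\ref{est}) is consistent, and
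\[
\sqrt n(\widehat\theta_n-\theta_0)\longrightarrow\mathcal N(0,\Sigma)\quad\text{in law.}
\]
\item[(ii)] For every loss $\ell$,
\[
\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \sup_{(\theta,\nu)\in\mathcal B_\delta}\E_{\theta,\nu}\,\ell\big(\sqrt n(\widehat\theta_n-\theta)\big)=\mathcal L(\Sigma).
\]
\item[(iii)] For every loss $\ell$, every $\delta>0$ and every sequence of estimators $\check\theta_n(Y_1,\dots,Y_n)$,
\[
\liminf_{n\to\infty}\ \sup_{(\theta,\nu)\in\mathcal B_\delta}\E_{\theta,\nu}\,\ell\big(\sqrt n(\check\theta_n-\theta)\big)\ge\mathcal L(\Sigma).
\]
If $\nu_0$ has a density, this remains true with the total variation distance in place of the L\'evy distance.
\end{enumerate}
\end{theorem}

The procedure also supplies its own standard errors.

\begin{corollary}\label{cor}
Under the same assumptions, $\widehat I_n^{-1}\to\Sigma$ in probability. Hence, for $q>0$, the interval $\widehat\theta_{n,j}\pm q\,[(\widehat I_n^{-1})_{jj}/n]^{1/2}$ contains $\theta_{0,j}$ with probability tending to $\mathbb P(|\mathcal N(0,1)|\le q)$.
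\end{corollary}

The proof is in Appendix \ref{proofs}. We describe its two main parts.

For identification, two parameters that fit the same data differ by a Fourier multiplier $\rho$, whose growth is a priori unknown. A single point where $b_\phi$ contracts links each frequency to a smaller one, and this bounds $\rho$. The Markov property then gives a commutation relation which forces $\rho$ to be a translation. The differentiated form of the argument shows that $I$ is invertible. Drawing an operator identity from three measurements is in the spirit of Hu and Schennach \cite{HS}, but we need no injectivity assumption.

For the lower bound there are two obstacles. First, the least favourable direction $\alpha$ need not be the transform of a signed measure. We show that it becomes a legitimate perturbation once a small, well-chosen independent noise is added, and adding noise cannot increase the information. Second, we have no quantitative forgetting of the filter. We therefore reveal the hidden state every $N$ steps, and show that this adds no information per observation as $N\to\infty$. This step exchanges pieces of two conditionally independent copies of the chain, a device known from Gibbs measures \cite{vdB}. The property it expresses is close to the conditional ergodicity of \cite{vH}.

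\section{Applications}\label{app}

The statements of this section are proved in Appendix \ref{proofapp}. Assumption \textbf{(G)} holds for the Gaussian and logistic densities, and for the Student densities with more than two degrees of freedom.

\subsection{Contrast estimator for the Gaussian AR(1) model with measurement noise}

Let $b_\phi(x)=\phi x$, let $g$ be standard Gaussian, and let $\Theta=[-\lambda,\lambda]\times[\sigma_{\min},\sigma_{\max}]$. Then
\[
\Phi_\theta(\bt)=\exp\Big(-\frac{\sigma^2}{2(1-\phi^2)}\sum_{j,j'}\phi^{|j-j'|}t_jt_{j'}\Big),
\]
so both contrasts are explicit. Theorem \ref{main} holds at every interior point with $\phi_0\neq0$, for every $\nu_0$. With Gaussian noise of variance $\sigma_\varepsilon^2$, the contrast of \cite{ElK} is defined only if $\sigma^2/(1-\phi^2)>\sigma_\varepsilon^2$. No such restriction arises here, and the bound can be computed.

\begin{proposition}\label{gauss}
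Let $\nu_0=\mathcal N(0,\sigma_\varepsilon^2)$ with $\sigma_\varepsilon>0$, and put $\varphi_\theta(\omega)=\sigma^2|1-\phi e^{\ii\omega}|^{-2}+\sigma_\varepsilon^2$. Then
\[
u^\top Iu=\min_{w\in\R}\mathcal W(u,w),\qquad
\mathcal W(u,w)=\frac1{4\pi}\int_{-\pi}^{\pi}\Big(\frac{u^\top\nabla_\theta\varphi_{\theta_0}+w}{\varphi_{\theta_0}}\Big)^2d\omega .
\]
\end{proposition}

The form $\mathcal W$ is the Fisher information of the Gaussian model with parameter $(\theta,\sigma^2_\varepsilon)$. Hence $\widehat\theta_n$ has the same limit law as the exact Gaussian maximum likelihood estimator with unknown noise variance. Not knowing the shape of the noise costs nothing in this case.

\subsection{Contrast estimator for the SV model}

Let $R_i=\exp(X_i/2)\zeta_i$, with $X_i$ as above and $\phi_0\ne0$. The shocks are i.i.d.\ and independent of the chain, and we assume only that $\mathbb P(\zeta_1=0)=0$. A nonzero mean of the log-volatility is absorbed in their scale. Then $Y_i=\log R_i^2$ follows (\ref{mod}) with $\varepsilon_i=\log\zeta_i^2$. The estimator and the confidence intervals of the previous section are therefore valid whatever the law of $\zeta_1$. The estimator is locally asymptotically minimax among all estimators based on $|R_1|,\dots,|R_n|$.

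\subsection{Contrast estimator for nonlinear models}

Assumptions \textbf{(D)} and \textbf{(I)} hold at interior points of compact convex parameter sets for the following functions:
\begin{itemize}
\item $b_\phi(x)=\phi_1\max(x,0)+\phi_2\min(x,0)$, with $|\phi_1|,|\phi_2|<1$, at any $\phi_0\ne(0,0)$;
\item $b_\phi(x)=(\phi_1+\phi_2e^{-\phi_3x^2})x$, with $|\phi_1|<1$ and $\phi_3>0$, at any $\phi_0$ with $\phi_{0,2}\neq0$;
\item $b_\phi(x)=\phi/(1+x^2)$, at any $\phi_0\ne0$.
\end{itemize}
With Gaussian or logistic innovations, Theorem \ref{main} then holds for every noise law. With Student innovations it holds under the second alternative of \textbf{(N)}. If $b_{\phi_0}$ is linear or bounded, this alternative only asks that $\nu_0^*$ vanish on no interval. Student innovations lie outside the identifiability theorems of \cite{GLL1,GLL2}.

\subsection{Summary and Conclusions}

The parameters of the hidden chain can be estimated at rate $\sqrt n$, with the optimal constant, without knowing the noise law. Three limits of this result should be stated. The innovation density is known up to scale and satisfies \textbf{(G)}, whereas \cite{ElK} puts its regularity conditions on $b_\phi f_\theta$. Optimality refers to the problem with unknown noise, so a statistician who knows $\nu_0$ may do better. Finally, the sequences $m,l,K$ were chosen to keep the proof short, and we have not studied finite-sample performance.

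\appendix

\section{Classical tools}\label{tools}

\begin{proposition}[Harris' theorem, see \cite{HM}]\label{harris}
Let $Q$ be a Markov kernel and let $V\ge1$ satisfy $QV\le\lambda'V+C'$ with $\lambda'<1$. Suppose that $Q(x,\cdot)\ge\epsilon\mu$ on $\{V\le C''\}$, where $\mu$ is a probability, $\epsilon>0$ and $C''>2C'/(1-\lambda')$. Then $Q$ has a unique invariant law, under which the mean of $V$ is at most $C'/(1-\lambda')$. Moreover $\int V\,d|\zeta Q^j|\le C\varrho^j\int V\,d|\zeta|$ for all signed measures $\zeta$ of mass zero. The constants $C$ and $\varrho<1$ depend only on $\lambda',C',C'',\epsilon$.
\end{proposition}

\begin{proposition}[{\cite[Lemma 7.6]{vdV} and \cite{LY}}]\label{dqm}
A family of positive densities which is pointwise $C^1$ in the parameter, and whose Fisher information is finite and continuous, is differentiable in quadratic mean. Its image under a measurable map is also differentiable in quadratic mean, and the new score is the conditional expectation of the old one.
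\end{proposition}

\begin{proposition}[{H\'ajek and Le Cam, see \cite[Theorem 3.11.5]{vdVW}}]\label{lam}
Suppose that, for each $u\in\R^r$, $\log(dP_{n,u}/dP_{n,0})=u^\top\Delta_n-\frac12u^\top Ju+o_P(1)$ under $P_{n,0}$, where $\Delta_n\to\mathcal N(0,J)$ in law and $J$ is invertible. Then, for all statistics $U_n$ and every loss,
\[
\sup_{F\subset\R^r\text{ finite}}\ \liminf_n\ \max_{u\in F}\E_{n,u}\,\ell(U_n-u)\ge\mathcal L(J^{-1}).
\]
\end{proposition}

We also use the following facts.
\begin{itemize}
\item The map $\mathcal L$ is continuous and nondecreasing (Anderson's lemma).
\item Consider a stationary sequence with $\beta$-mixing coefficients $\beta(j)$. Variables $U,U'$ separated by a gap $j$ satisfy $|\Cov(U,U')|\le C\beta(j)^{1/2}\|U\|_4\|U'\|_4$. The joint law of $N$ blocks separated by gaps $j$ is within $N\beta(j)$ of the product law in total variation \cite{Dou}.
\item Let $\mathbb A=\{F^*:F\in\LL_1(\R)\}$. Transforms of finite measures belong locally to $\mathbb A$. So does the quotient of two such transforms, near any point where the denominator is not zero (Wiener's lemma). A compactly supported function which belongs locally to $\mathbb A$ is in $\mathbb A$ \cite{Kat}.
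\end{itemize}

\section{Proofs of Theorem \ref{main}}\label{proofs}

Section \ref{chain} collects properties of the hidden chain. Section \ref{ident} proves identifiability and Section \ref{info} studies the matrix $I$. Parts (i) and (ii) and Corollary \ref{cor} are proved in Sections \ref{cons} and \ref{norm}, and part (iii) in Section \ref{lower}. We write $b_0=b_{\phi_0}$, $\Phi_0=\Phi_{\theta_0}$ and $g_0^*(t)=g^*(\sigma_0t)$.

\subsection{Regularity of the hidden chain}\label{chain}

Let $Q_\theta$ be the transition kernel, with density $q_\theta(x,x')=\sigma^{-1}g((x'-b_\phi(x))/\sigma)$. Let $p_{\theta,k}$ be the density of $(X_1,\dots,X_k)$. We have
\begin{equation}\label{H}
\Phi_\theta(s,t)=g^*(\sigma t)H_\theta(s,t),\qquad H_\theta(s,t)=\int f_\theta(x)e^{\ii sx+\ii tb_\phi(x)}dx .
\end{equation}

\begin{lemma}\label{reg}
(a) The density $f_\theta$ exists, is unique, and is bounded, continuous and positive. The sequence $(X_i,\varepsilon_i)$ satisfies $\beta(j)\le C\varrho^j$ with $\varrho<1$, uniformly in $(\theta,\nu)$.

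(b) The map $\theta\mapsto p_{\theta,k}\in\LL_1$ is differentiable, and for $\theta,\theta+u\in\Theta$,
\[
\|\nabla p_{\theta,k}\|_1\le C^k,\qquad\|p_{\theta+u,k}-p_{\theta,k}-u^\top\nabla p_{\theta,k}\|_1\le C^k|u|^2 .
\]
The gradient is $C^k$-Lipschitz near $\theta_0$, and $\int(1+|x|)|\nabla f_\theta|\,dx<\infty$.

(c) We have $|\nabla\Phi_{\theta_0}(s,t)|\le Ce^{-c|t|}$. If $\xi_1$ has an exponential moment, then $\Phi_\theta$ and $\nabla\Phi_{\theta_0}$ are real analytic on $\R^3$.
\end{lemma}

\begin{proof}
(a) Let $V_a(x)=(1+|x|)^a$ and $\|\zeta\|_{(a)}=\int V_a\,d|\zeta|$. For $0<a\le p$, dominated convergence gives $\limsup_{|x|\to\infty}\sup_\theta Q_\theta V_a(x)/V_a(x)\le\lambda^a$. The function $q_\theta(x,x')$ is bounded below on compact sets. So Proposition \ref{harris} applies to each $V_a$, uniformly in $\theta$. This gives the mixing rate and $\|f_\theta\|_{(p)}\le C$. The density $g$ is bounded because $g'\in\LL_1$. The properties of $f_\theta$ then follow from $f_\theta=f_\theta Q_\theta$.

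(b) Put $e=(x'-b_\phi(x))/\sigma$. For $j=0,1,2$ we have $|\nabla^jq_\theta|\le CV_j(x)V_j(e)(g+|g'|+|g''|)(e)$, and $V_a(x')\le CV_a(x)V_a(e)$. By \textbf{(G)},
\begin{equation}\label{ker}
\int|\nabla^jq_\theta(x,x')|V_a(x')\,dx'\le CV_{a+j}(x),\qquad 0\le a\le p-j .
\end{equation}
The operator $G_\theta=\sum_{j\ge0}Q_\theta^j$ is bounded for $\|\cdot\|_{(a)}$ on measures of mass zero, for $0<a\le p$, and
\[
f_{\theta+u}-f_\theta=f_{\theta+u}(Q_{\theta+u}-Q_\theta)G_\theta .
\]
Hence $\|f_{\theta+u}-f_\theta\|_{(p-1)}\le C|u|$. Put $\nabla f_\theta=f_\theta(\nabla Q_\theta)G_\theta$, which is bounded for $\|\cdot\|_{(p-1)}$. Then
\[
f_{\theta+u}-f_\theta-u^\top\nabla f_\theta=\big[(f_{\theta+u}-f_\theta)(Q_{\theta+u}-Q_\theta)+f_\theta(Q_{\theta+u}-Q_\theta-u^\top\nabla Q_\theta)\big]G_\theta ,
\]
and the $\|\cdot\|_{(p-2)}$ norm of this is at most $C|u|^2$. By (\ref{ker}), the derivatives of order $j\le2$ of $\prod_{i=2}^kq_\theta(x_{i-1},x_i)$ have $\LL_1(dx_2\cdots dx_k)$ norm at most $C^kV_j(x_1)$. Multiplying the two expansions gives the bounds on $p_{\theta,k}$. For the Lipschitz property, compare the expansions at $\theta$ and $\theta'$ at the points $\theta'+u$ with $|u|=|\theta'-\theta|$.

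(c) Suppose that $|F|\le1$ and that $|\int Fp_{\theta,3}|\le\epsilon$ for all $\theta$. Taking $|u|$ of order $\sqrt\epsilon$ in (b) gives $|\int F\nabla p_{\theta_0,3}|\le C\sqrt\epsilon$. For $F=e_{(s,t)}$ we can take $\epsilon=Ce^{-c|t|}$, by (\ref{H}) and (\ref{decay}). This proves the first claim.

If $\xi_1$ has an exponential moment, so has $|X_0|\le C\sum_j\lambda^j(1+|\xi_{-j}|)$, uniformly in $\theta$. Take for $F$ the sign of a coordinate of $\nabla p_{\theta_0,3}$ outside a ball, and $0$ inside it. This shows that $\nabla p_{\theta_0,3}$ also has exponential tails. Analyticity follows.
\end{proof}

By (a), for a function $h$ of $k$ variables and uniformly in $(\theta,\nu)$,
\begin{equation}\label{vbound}
v_{\theta,\nu}(h)\le Ck\|h(\Y_1)\|_4^2,\qquad
\Big|\Var_{\theta,\nu}\sum_{i=1}^Nh(\Y_i)-Nv_{\theta,\nu}(h)\Big|\le Ck^2\|h\|_\infty^2 .
\end{equation}
For $h\in\cH$, dominated convergence shows that $v_{\theta,\nu}(h)$ is continuous in $(\theta,\nu)$, with the weak topology on $\nu$.\\

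\emph{Parametric submodels.} Let $\nu$ be any law and let $\psi:\R\to\R^r$ be bounded with $\int\psi\,d\nu=0$. For small $u$ consider the parameter
\begin{equation}\label{sub}
\big(\theta_0+u,\ (1+u^\top\psi)\nu\big),
\end{equation}
and put $S_j=\nabla\log q_{\theta_0}(X_{j-1},X_j)+\psi(\varepsilon_j)$. Under $(\theta_0,\nu)$ the $S_j$ are stationary martingale differences. They belong to $\LL_p$, because $|\nabla\log q_\theta|\le CV_1(x)V_1(e)(1+|g'/g|(e))$.

Let $\Pi_{u,N}$ be the law of $(X_0,\dots,X_N,\varepsilon_1,\dots,\varepsilon_N)$ under (\ref{sub}) when $X_0$ is given the fixed density $f_{\theta_0}$. The $p$-th moment of its score is bounded for small $u$. By uniform integrability and Scheff\'e's lemma, its Fisher information is continuous. By Proposition \ref{dqm} this family is differentiable in quadratic mean, with score $S_1+\dots+S_N$ at $0$.

Let $F$ be a bounded function of $Y_1,\dots,Y_N$, and let $\mathcal DF$ be the gradient at $u=0$ of its stationary expectation under (\ref{sub}). Adding the contribution of the initial law, which is differentiable in $\LL_1$, we get
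\begin{equation}\label{deriv}
\mathcal DF=\E_{\theta_0,\nu}\Big[F\sum_{j=1}^NS_j\Big]+\int\E_{\theta_0,\nu}[F\mid X_0=x]\,\nabla f_{\theta_0}(x)\,dx .
\end{equation}

\subsection{Proof of the identifiability}\label{ident}

For a function $G$ of at most linear growth, define $\mathcal C_G(F^*)=(GF)^*$. This operator is continuous from $\LL_2$ to the tempered distributions, and it commutes with translations. The operators $U_t=\mathcal C_{\exp(\ii tb_0)}$ form a unitary group on $\LL_2$. For a continuous function $\rho$, put $\LL_\rho=\LL_2((1+|\rho(s)|^2)ds)$.

\begin{lemma}\label{three}
(a) For each $\theta$ there are $\lambda_1<1$ and $c>0$ such that $\max_{|s|\le\lambda_1|t|}|H_\theta(s,t)|\ge c/|t|$ for all large $|t|$.

(b) Let $\eta\ge0$ be continuous, with $\eta(t)\le C|t|e^{-c|t|}(1+\max_{|s|\le|t|}\eta(s))$ for all large $|t|$. Then $\eta$ decays exponentially.

(c) If $\rho g_0^*$ decays exponentially, the functions $\Phi_0(t_1,\cdot)$, $t_1\in\R$, span a dense subspace of $\LL_\rho$.

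(d) There is $\omega\ne0$ with the following property. If $\chi$ is continuous and $U_t(\chi w)=\chi U_tw$ for all $t$ and all compactly supported $w\in\LL_2$, then $\chi$ is $\omega$-periodic.
\end{lemma}

\begin{proof}
(a) Let $b_\phi'(x_0)=d$ and $\lambda_1=|d|+\epsilon<1$. Let $\kappa$ be a probability density with $\kappa^*$ supported in $[-\epsilon,\epsilon]$. By dominated convergence, as $|t|\to\infty$,
\[
\int f_\theta(x_0+y/t)\exp\big\{\ii t[b_\phi(x_0+y/t)-b_\phi(x_0)]-\ii dy\big\}\kappa(y)\,dy\longrightarrow f_\theta(x_0)>0 .
\]
By Fourier inversion of $\kappa$, the left side has modulus at most $|t|\int_{-\epsilon}^\epsilon|H_\theta(-(d+s)t,t)|\,ds$.

(b) Once $C|t|e^{-c|t|}\le1/2$, the maximum of $\eta$ on $[-|t|,|t|]$ can no longer increase to a value above $1$. So $\eta$ is bounded, and the inequality gives the decay.

(c) Let $w\in\LL_\rho$ be orthogonal to these functions, and put
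\[
\Gamma(y)=\int e^{\ii sy}g_0^*(s)\overline{w(s)}(1+|\rho(s)|^2)\,ds .
\]
By the Cauchy--Schwarz inequality and the exponential decay, $\Gamma$ is bounded and real analytic. By (\ref{H}), orthogonality means that $f_{\theta_0}\cdot(\Gamma\circ b_0)$ has Fourier transform zero. So $\Gamma$ vanishes on $b_0(\R)$, which contains an interval by \textbf{(I)}(a). Hence $\Gamma=0$. Since $g_0^*$ has no zero, $w=0$.

(d) Choose $t$ such that $G=\exp(\ii tb_0)$ is not constant. A bounded function whose distributional transform is supported at $0$ is constant. So the support of $G^*$ contains some $\omega\neq0$.

Fix $s$, and let $E=(s-\epsilon,s+\epsilon)$ and $T=1_{E+\omega}U_t1_E$. For smooth $w$ we have $U_tw=(2\pi)^{-1}G^**w$. If $T$ were zero, letting $w$ tend to the Dirac mass at $s$ would show that $G^*=0$ near $\omega$. Thus $T\ne0$. Since $\chi T=T\chi$,
\[
\big(\chi(s+\omega)-\chi(s)\big)T=T\big(\chi-\chi(s)\big)-\big(\chi-\chi(s+\omega)\big)T .
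\]
Taking operator norms, $|\chi(s+\omega)-\chi(s)|$ is at most the sum of the oscillations of $\chi$ on $E$ and on $E+\omega$. Let $\epsilon\to0$.
\end{proof}

Let $\Psi_0$ be the characteristic function of $(Y_1,Y_2,Y_3)$.

\begin{proposition}\label{id}
(a) If $\cR(\theta_1,\Psi_0)=0$, then $\theta_1=\theta_0$.

(b) If $u^\top\nabla_\theta\cR(\theta_0,\Psi_0)=0$ with $u\in\R^r$, then $u=0$.
\end{proposition}

\begin{proof}
We have $\cR(\theta,\Psi_0)=\cR(\theta,\Phi_0)\prod_j\nu_0^*(t_j)$. Under the first alternative of \textbf{(N)}, the first factor and its gradient at $\theta_0$ are analytic, while the second factor is not zero near the origin. Under the second alternative, the second factor is nonzero on a dense set. In both cases we may replace $\Psi_0$ by $\Phi_0$ in the hypotheses, and the open set $\mathcal O=\{t\in\R:\Phi_0(t)\neq0\}$ is dense. Also, by (\ref{H}),
\begin{equation}\label{nonnull}
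\text{for all $\theta$ and $t$ there is $s\in\mathcal O$ such that }\Phi_\theta(s,t)\neq0 .
\end{equation}

\emph{Proof of (a).} The index $1$ refers to $\theta_1$. With $\rho=\Phi_1/\Phi_0$ on $\mathcal O$, the hypothesis gives
\begin{equation}\label{mult}
\Phi_1(\bt)=\Phi_0(\bt)\rho(t_1)\rho(t_2)\rho(t_3)
\end{equation}
on $\mathcal O^3$. By (\ref{nonnull}) for $\theta_1$, the function $\rho$ has no zero on $\mathcal O$. Near any given point we can write $\rho(t)=\Phi_1(s,t)/(\rho(s)\Phi_0(s,t))$ for a suitable $s\in\mathcal O$. So $\rho$ extends continuously to $\R$, and (\ref{mult}) holds on $\R^3$. The extension is Hermitian, satisfies $\rho(0)=1$, and has no zero, again by (\ref{nonnull}).

We first bound $\rho$. For pairs, (\ref{mult}) reads
\[
g_1^*(t)H_{\theta_1}(s,t)=\rho(s)\rho(t)g_0^*(t)H_{\theta_0}(s,t).
\]
Put $\eta_0=|\rho g_0^*|$ and $\eta_1=|g_1^*/\rho|$. For large $|t|$, take $s_0$ and $s_1$ from Lemma \ref{three}(a), for $\theta_0$ and $\theta_1$ respectively. Since $|H_\theta|\le1$,
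\[
\eta_0(t)\le C|t|\,\Big|\frac{g_1^*(t)}{g_1^*(s_0)}\Big|\,\eta_1(s_0),\qquad
\eta_1(t)\le C|t|\,\Big|\frac{g_0^*(t)}{g_0^*(s_1)}\Big|\,\eta_0(s_1).
\]
By (\ref{decay}), Lemma \ref{three}(b) applies to $\max(\eta_0,\eta_1)$. Hence $\rho g_0^*$ decays exponentially.

Next, let $F_{\theta,t_1}(x)=\int e^{\ii t_1x_1}p_{\theta,2}(x_1,x)\,dx_1$. Then $|F_{\theta,t_1}|\le f_\theta$ and $F_{\theta,t_1}^*=\Phi_\theta(t_1,\cdot)$. The Markov property gives
\begin{equation}\label{markov}
\Phi_\theta(t_1,s,t)=g^*(\sigma t)\,\big(e^{\ii tb_\phi}F_{\theta,t_1}\big)^*(s).
\end{equation}
Put $\tau=\rho g_0^*/g_1^*$ and $U^1_t=\mathcal C_{\exp(\ii tb_1)}$. Substituting (\ref{markov}) in (\ref{mult}) gives
\begin{equation}\label{inter}
U^1_t(\rho w)=\tau(t)\,\rho\,U_tw
\end{equation}
for $w=\Phi_0(t_1,\cdot)$. Both sides are continuous from $\LL_\rho$ to $\LL_{2,\rm loc}$. By Lemma \ref{three}(c), (\ref{inter}) holds on all of $\LL_\rho$.

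Let $w$ have compact support. Since $U_t$ and $U_t^1$ commute with translations, (\ref{inter}) also holds with $\rho_y=\rho(\cdot+y)$ in place of $\rho$. For $\chi=\rho_y/\rho$ we obtain
\[
\tau(t)\rho\,U_t(\chi w)=U_t^1(\rho_yw)=\tau(t)\rho\,\chi\,U_tw .
\]
By Lemma \ref{three}(d), $\chi(\omega)=\chi(0)$. That is, $\rho(y+\omega)=\rho(y)\rho(\omega)$ for all $y$. Taking $y=-\omega$ gives $|\rho(\omega)|=1$. So $|\rho|$ is periodic, and hence bounded above and away from zero.

Now (\ref{inter}) says that $U_t^1=\tau(t)\rho U_t\rho^{-1}$ on $\LL_2$. The group property gives $\tau(t+t')=\tau(t)\tau(t')$. As $\tau$ is continuous and Hermitian, $\tau(t)=e^{\ii dt}$ for some $d\in\R$. Thus $|g_1^*/g_0^*|=|\rho|$ is bounded above and away from zero, and (\ref{decay}) forces $\sigma_1=\sigma_0$. Therefore $\rho(t)=e^{\ii dt}$. By (\ref{mult}), the law of $(X_1,X_2)$ under $\theta_1$ is that of $(X_1+d,X_2+d)$ under $\theta_0$. So $b_1(\cdot+d)=b_0+d$, and \textbf{(I)}(b) gives $\phi_1=\phi_0$.

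\emph{Proof of (b).} Write $u=(\dot\phi,\dot\sigma)$, and let a dot denote the derivative at $\theta_0$ in the direction $u$. With $a=\dot\Phi/\Phi_0$ on $\mathcal O$, the hypothesis gives
\begin{equation}\label{add}
\dot\Phi(\bt)=\Phi_0(\bt)\big(a(t_1)+a(t_2)+a(t_3)\big).
\end{equation}
As before, $a$ extends to a continuous Hermitian function with $a(0)=0$, and (\ref{add}) holds on $\R^3$. For pairs it gives
\[
a(t)g_0^*(t)=\dot\Phi(s,t)/H_{\theta_0}(s,t)-a(s)g_0^*(t).
\]
By Lemma \ref{reg}(c), (\ref{decay}) and Lemma \ref{three}(a,b), the function $ag_0^*$ decays exponentially.

Let $w=\Phi_0(t_1,\cdot)$. By (\ref{add}), $\dot F_{t_1}^*=(a(t_1)+a)w$, which is in $\LL_2$. Differentiate (\ref{markov}) and compare with (\ref{add}). With $\gamma(t)=(\dot\sigma/\sigma_0)\,t\,(g_0^*)'(t)/g_0^*(t)$, we find
\begin{equation}\label{comm}
a\,U_tw-U_t(aw)=\big(\gamma(t)-a(t)\big)U_tw+\ii t\,\mathcal C_{\dot b}U_tw .
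\end{equation}
By Lemma \ref{three}(c) this holds, as an identity of distributions, for all $w\in\LL_a$. The operator on the right commutes with translations. Hence $\chi=a(\cdot+y)-a$ satisfies the hypothesis of Lemma \ref{three}(d), and $a(y+\omega)=a(y)+a(\omega)$ for all $y$. Taking $y=-\omega$ gives $\operatorname{Re}a(\omega)=0$. Thus $a(s)=\ii ds+a_0(s)$, with $d$ real and $a_0$ continuous and periodic.

Let $\mathcal A$ be the bounded operator on $\LL_2$ defined by $(\mathcal AF)^*=a_0F^*$, and let $G_t=\exp(\ii tb_0)$. For smooth compactly supported $F$, equation (\ref{comm}) with $w=F^*$ reads
\[
-d\,G_t'F+\mathcal A(G_tF)-G_t\mathcal AF=\big(\gamma(t)-a(t)+\ii t\dot b\big)G_tF .
\]
If $d\ne0$, this shows that $G_1'\in\LL_{2,\rm loc}$, so that $b_0$ is locally absolutely continuous and $G_t'=\ii tb_0'G_t$. If $d=0$ we read $db_0'$ as $0$. In both cases $\overline{G_t}\mathcal AG_t-\mathcal A$ acts on these $F$ as multiplication by $\gamma(t)-a(t)+\ii t(\dot b+db_0')$. Its norm is at most $2\|a_0\|_\infty$. So, for each $t$ and almost every $x$,
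\begin{equation}\label{final}
\big|\gamma(t)+\ii t\big(\dot b(x)+db_0'(x)-d\big)\big|\le3\|a_0\|_\infty .
\end{equation}
Taking real parts, $\dot\sigma\,t\,(\log|g_0^*|)'(t)$ is bounded. If $\dot\sigma\neq0$, this gives a polynomial lower bound on $|g_0^*|$, contrary to (\ref{decay}). So $\dot\sigma=0$ and $\gamma=0$. Letting $t\to\infty$ in (\ref{final}) gives $\dot b=d(1-b_0')$, and \textbf{(I)}(c) gives $\dot\phi=0$.
\end{proof}

\subsection{The information matrix}\label{info}

\begin{lemma}\label{lf}
The matrix $I=\lim I_k$ is finite and positive definite. There are Hermitian functions $\alpha_1,\dots,\alpha_r$, vanishing at $0$ and belonging locally to $\mathbb A$, such that $\alpha_u=\sum u_j\alpha_j$ satisfies
\begin{equation}\label{CR}
\big(D(u,\alpha_u)h\big)^2\le u^\top Iu\ v(h)\qquad\text{for all }u\in\R^r,\ h\in\cH .
\end{equation}
Moreover $|\Phi_0(t)\alpha_u(t)|\le C|u|$ for all $t$.
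\end{lemma}

\begin{proof}
\emph{Finiteness.} Let $h\in\cH$. Apply (\ref{deriv}) with $\nu=\nu_0$, $\psi=0$ and $F=\sum_{i\le N}h(\Y_i)$. By Proposition \ref{harris}, $|\E[F|X_0=x]-\E F|\le C\|h\|_\infty(1+|x|)$. Since $\int\nabla f_{\theta_0}=0$, the last term of (\ref{deriv}) is bounded in $N$. Divide by $N$, use the Cauchy--Schwarz inequality and let $N\to\infty$. This gives $(D(u,0)h)^2\le\E(u^\top S_1)^2\,v(h)$. So $I_k\le\E S_1S_1^\top$, and $I$ is finite.

\emph{Construction of $\alpha_u$.} The minimizer $\alpha^k_u$ in (\ref{Ik}) solves a least squares problem, so it is linear in $u$. On $\cH_k(\theta_0)$ it satisfies
\[
(D(u,\alpha_u^k)h)^2\le u^\top Iu\,(v(h)+|h|^2/k).
\]
Taking $h=\cos ty$ and $h=\sin ty$ gives $|\Phi_0(t)\alpha_u^k(t)|\le C|u|$. By diagonal extraction, a subsequence converges pointwise on $T_\infty=\bigcup_kT_k(\theta_0)$, for all $u$. The set $T_\infty$ consists of the dyadic points of $\mathcal O$ and is dense. The limit $\alpha_u$ satisfies (\ref{CR}) for all $h$ with frequencies in $T_\infty$.

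By (\ref{vbound}) and the Hahn--Banach theorem, there is $W\in\LL_{4/3}$ such that $D(u,\alpha_u)e_{(s,t)}=\E[We^{\ii sY_1+\ii tY_2}]$ for $s,t\in T_\infty$. That is,
\[
\Phi_0(s,t)\nu_0^*(s)\,\alpha_u(t)=\E\big[We^{\ii sY_1+\ii tY_2}\big]-\big[u^\top\nabla\Phi_{\theta_0}(s,t)\nu_0^*(s)+\Phi_0(s,t)\alpha_u(s)\big]\nu_0^*(t).
\]
Given $t_0$, (\ref{nonnull}) and \textbf{(N)} provide $s\in T_\infty$ with $\Phi_0(s,t_0)\nu_0^*(s)\ne0$. (Under the first alternative, analyticity lets us take $s$ close to $0$.) As functions of $t$, the right side and $\Phi_0(s,t)$ are transforms of finite measures. So $\alpha_u$ extends to a continuous function on $\R$ which belongs locally to $\mathbb A$. By continuity in the frequencies, (\ref{CR}) extends to all of $\cH$.

\emph{Positivity.} If $u^\top Iu=0$, then $D(u,\alpha_u)=0$ by (\ref{CR}). Differentiate the identity $\cR(\theta,\ \bt\mapsto\bP_{\theta,z}e_\bt)=0$ at $(\theta_0,\nu_0^*)$ in the direction $(u,\alpha_u)$. This gives $u^\top\nabla_\theta\cR(\theta_0,\Psi_0)=0$. So $u=0$, by Proposition \ref{id}(b).
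\end{proof}

\subsection{Proof of the consistency of the preliminary estimator}\label{cons}

In this section and the next, the data are generated by $(\theta_n,\nu_n)$, where $\theta_n\to\theta_0$ and $\nu_n\to\nu_0$ weakly. We write $v_n=v_{\theta_n,\nu_n}$, and $\Psi_n$ for the characteristic function of $(Y_1,Y_2,Y_3)$. We have $\#T_K(\theta)\le5^K$ and $\dim\cH_K(\theta)\le5^{K^2}$. These numbers and $C^K$ are all $n^{o(1)}$.

By mixing, $\E_{\theta_n,\nu_n}|\widehat\Psi(\bt)-\Psi_n(\bt)|^2\le C/m$ for every $\bt$. So
\[
\sup_\theta\|\cR(\theta,\widehat\Psi)-\cR(\theta,\Psi_n)\|=O_P(m^{-1/2}).
\]
Since $\cR(\theta_n,\Psi_n)=0$, it follows that $\|\cR(\tilde\theta,\Psi_n)\|=O_P(m^{-1/2})$. By dominated convergence, $\cR(\theta,\Psi_n)\to\cR(\theta,\Psi_0)$ uniformly in $\theta$. Compactness of $\Theta$ and Proposition \ref{id}(a) then give $\tilde\theta\to\theta_0$ in probability.

By Lemma \ref{reg}(b), $\cR(\theta,\Psi_n)=(\theta-\theta_n)^\top\nabla_\theta\cR(\theta_n,\Psi_n)+O(|\theta-\theta_n|^2)$, and this gradient converges to $\nabla_\theta\cR(\theta_0,\Psi_0)$. By Proposition \ref{id}(b), $\|\cR(\theta,\Psi_n)\|\ge c|\theta-\theta_n|$ for $\theta$ near $\theta_0$ and $n$ large. Hence $\tilde\theta-\theta_n=O_P(m^{-1/2})=O_P(n^{-3/8})$.

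On $T_K(\tilde\theta)$ we have $|\tilde z(t)-\nu_n^*(t)|\le K(|\widehat\Psi(t)-\Psi_n(t)|+C|\tilde\theta-\theta_n|)$. By a union bound over the full dyadic grid, with probability tending to one,
\begin{equation}\label{pilot}
|\tilde\theta-\theta_n|+\max_{t\in T_K(\tilde\theta)}|\tilde z(t)-\nu_n^*(t)|\le n^{-1/3}.
\end{equation}

Let $\widehat v$ be the quadratic form with matrix $\widehat\Omega$. Each normalized block sum has coordinates bounded by $C\sqrt l$, and these sums form a geometrically mixing sequence. By (\ref{vbound}), each possible entry of $\widehat\Omega$ estimates the corresponding entry of $v_n$ with mean absolute error $O(K^2/l+(l^3/m)^{1/2})$. Summing over the full grid,
\begin{equation}\label{vhat}
\sup\{|\widehat v(h)-v_n(h)|:\ h\in\cH_K(\tilde\theta),\ |h|\le1\}=O_P(n^{-1/9}).
\end{equation}

\subsection{Proof of the asymptotic normality and of Corollary \ref{cor}}\label{norm}

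\emph{Upper bound on the variance.} By construction,
\[
u^\top\widehat I_nu=\min_\alpha\sup_{h\in\cH_K(\tilde\theta)}\big\{2D_{\tilde\theta,\tilde z}(u,\alpha)h-\widehat v(h)-|h|^2/K\big\}.
\]
Fix $k$. With probability tending to one, $\cH_k(\theta_0)\subset\cH_K(\tilde\theta)$. Restricting the supremum to $\cH_k(\theta_0)$ and replacing $1/K$ by $1/k$ decreases the right side. The resulting matrix is given by the formula $A^\top MA$ in a fixed dimension. It tends to $I_k$ in probability, by (\ref{pilot}) and (\ref{vhat}). As $k$ is arbitrary, $\widehat I_n\ge I-o_P(1)$. So $\widehat I_n$ is invertible with probability tending to one.

Let $\widehat h=\widehat I_n^{-1}A^\top M\mathbf h$. Since $MB=0$ and $M\Omega_+M=M$,
\begin{equation}\label{unb}
D_{\tilde\theta,\tilde z}(u,\alpha)\widehat h=u,\qquad
\widehat v(x^\top\widehat h)+|x^\top\widehat h|^2/K=x^\top\widehat I_n^{-1}x\quad(x\in\R^r).
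\end{equation}
Thus $|\widehat h|^2=O_P(K)$. By (\ref{vhat}),
\begin{equation}\label{upper}
v_n(\widehat h)\le\widehat I_n^{-1}+o_P(1)\le\Sigma+o_P(1),
\end{equation}
where $v_n(\widehat h)$ is computed with the coefficients of $\widehat h$ held fixed.

\emph{Linearization.} By (\ref{est}) and (\ref{unb}),
\[
\widehat\theta_n-\theta_n=(\bP_n-\bP_{\theta_n,\nu_n^*})\widehat h+\big[\bP_{\theta_n,\nu_n^*}-\bP_{\tilde\theta,\tilde z}-D_{\tilde\theta,\tilde z}(\theta_n-\tilde\theta,\nu_n^*-\tilde z)\big]\widehat h .
\]
On the event (\ref{pilot}), Lemma \ref{reg}(b) bounds the bracket by $C^Kn^{-2/3}$ on each $e_\bt$. So the last term is $o_P(n^{-1/2})$.

\emph{Central limit theorem.} Let $h_n$ be deterministic real functions of $K$ variables, with $\|h_n\|_\infty\le n^{1/100}$ and $v_n(h_n)\to s^2$. Cut the indices into alternating blocks of lengths $\lfloor n^{1/4}\rfloor$ and $\lfloor n^{1/8}\rfloor$. The short blocks and the remainder contribute a variance $O(Kn^{7/8+1/50})=o(n)$. The long block sums are independent up to an error $o(1)$ in total variation. They are bounded by $o(\sqrt n)$, and their variances are given by (\ref{vbound}). By Lindeberg's theorem, $\sqrt n\,\bP_nh_n$, once centered, tends in law to $\mathcal N(0,s^2)$.

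The coefficients of $\widehat h$ depend only on $Y_1,\dots,Y_{m+K+2}$. Up to an error $o(1)$ in total variation, these variables are independent of those used in $\bP_n$. Also $\|\widehat h\|_\infty\le n^{1/100}$ with probability tending to one, and $v_n(\widehat h)=O_P(1)$. Condition on $\widehat h$ and apply the previous paragraph along subsequences, with the Cram\'er--Wold device. For every bounded continuous $F$ we get
\begin{equation}\label{mix}
\E_{\theta_n,\nu_n}F\big(\sqrt n(\widehat\theta_n-\theta_n)\big)=\E_{\theta_n,\nu_n}\int F\,d\mathcal N\big(0,v_n(\widehat h)\big)+o(1).
\end{equation}

\emph{Part (i) and Corollary \ref{cor}.} Let $(\theta_n,\nu_n)=(\theta_0,\nu_0)$. On the event (\ref{pilot}) and for large $n$, we have $|\Phi_0|\ge1/(2K)$ on $T_K(\tilde\theta)$. So $|\alpha_u|\le CK|u|$ there, by Lemma \ref{lf}. By (\ref{pilot}), (\ref{unb}) and Lemma \ref{reg}(b), it follows that $D(u,\alpha_u)\widehat h=u+o_P(1)$. Apply (\ref{CR}) with $h=x^\top\widehat h$ and $u=\Sigma x$. This gives
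\[
v(x^\top\widehat h)\ge x^\top\Sigma x-o_P(1).
\]
Together with (\ref{upper}), this shows that $v(\widehat h)$ and $\widehat I_n^{-1}$ both tend to $\Sigma$ in probability. Now (\ref{mix}) gives (i), and Slutsky's lemma gives the corollary.

\emph{Part (ii).} By (\ref{upper}), (\ref{mix}) and Anderson's lemma, the upper limit of the risk along any sequence $(\theta_n,\nu_n)\to(\theta_0,\nu_0)$ is at most $\mathcal L(\Sigma)$. A diagonal argument gives the inequality $\le$ in (ii). The reverse inequality follows from (i).\qed

\subsection{Proof of the lower bound}\label{lower}

We first turn the direction $\alpha_u$ into a true submodel.

\begin{lemma}\label{smooth}
Arbitrarily close to $\nu_0$ in L\'evy distance there is a law $\nu$, with a bounded centered function $\psi$, such that the submodel (\ref{sub}) satisfies
\begin{equation}\label{CR2}
(u^\top\mathcal DF)^2\le u^\top Iu\ v_{\theta_0,\nu}(F)
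\end{equation}
for all $u$ and all bounded measurable functions $F$ of finitely many observations. If $\nu_0$ has a density, $\nu$ can be taken close to $\nu_0$ in total variation.
\end{lemma}

\begin{proof}
Let $0<\epsilon<1$, let $\kappa_1$ be the Fej\'er law with $\kappa_1^*(t)=(1-\epsilon|t|)_+$, and let $\nu_1=\nu_0*\kappa_1$. By Lemma \ref{lf}, $\alpha_j\kappa_1^*=\mu_j^*$ for real functions $\mu_j\in\LL_1$ of integral zero.

We claim that $|\mu_j|\le C\,\nu_1*\pi$ for some probability $\pi$. Take a Schwartz function $\chi$ with $\chi^*=1$ on $[-1/\epsilon,1/\epsilon]$, so that $\mu_j=\mu_j*\chi$. The density of $\nu_1$ is continuous, so it is at least $c>0$ on some interval $E$, of length $d$. The measure
\[
\pi_1=c^{-1}\sum_{k\in\mathbb Z}\Big(\sup_{E+kd}|\chi|\Big)\delta_{kd}
\]
is finite, and $|\chi|\le\nu_1*\pi_1$. The claim holds with $\pi$ proportional to $\delta_0+\sum_j|\mu_j|*\pi_1$.

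Now put
\[
\kappa_2=(1-\epsilon)\sum_{k\ge0}\epsilon^k\pi^{*k},\qquad\kappa=\kappa_1*\kappa_2,\qquad\nu=\nu_0*\kappa,
\]
where $\pi^{*k}$ is the $k$-fold convolution. Since $\pi*\kappa_2\le\kappa_2/\epsilon$, we have $|\mu_j*\kappa_2|\le(C/\epsilon)\nu$. So $\mu_j*\kappa_2=\psi_j\nu$ with $\psi_j$ bounded and centered, and $(\psi_j\nu)^*=\alpha_j\kappa^*$. The total variation distance between $\nu$ and $\nu_1$ is $O(\epsilon)$. As $\epsilon\to0$, $\nu_1$ tends to $\nu_0$ weakly, and in total variation if $\nu_0$ has a density.

For $h=\sum c_\bt e_\bt\in\cH$, let $h^\kappa=\sum c_\bt\prod_j\kappa^*(t_j)\,e_\bt$. By (\ref{D}), $u^\top\mathcal Dh=D(u,\alpha_u)h^\kappa$. Observations with noise $\nu$ are obtained by adding i.i.d.\ variables of law $\kappa$ to observations with noise $\nu_0$. Averaging over these added variables turns $h$ into $h^\kappa$. Hence $v(h^\kappa)\le v_{\theta_0,\nu}(h)$, and (\ref{CR}) gives (\ref{CR2}) on $\cH$.

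Finally, a bounded measurable $F$ on $\R^N$ is the almost everywhere limit of a uniformly bounded sequence of trigonometric polynomials. The law of $(Y_1,\dots,Y_N)$ has a density, also given $X_0$. By (\ref{deriv}) and (\ref{vbound}), both sides of (\ref{CR2}) pass to the limit.
\end{proof}

For the rest of this section we fix such a submodel, and $\mathbb P$, $\E$ and $v$ refer to $(\theta_0,\nu)$. For $a<b$ put
\[
Z_{a,b}=\E[S_{a+1}+\dots+S_b\mid X_a,Y_{a+1},\dots,Y_b,X_b],\qquad J_N=N^{-1}\E Z_{0,N}Z_{0,N}^\top .
\]
The matrix $J_N$ is the information per observation when every $N$-th hidden state is revealed.

\begin{lemma}\label{reveal}
The sequence $J_N$ converges, and its limit is at most $I$.
\end{lemma}

\begin{proof}
Fix $u$, and write $S_j$ and $Z_{a,b}$ for their scalar products with $u$. Let $a_N=\E Z_{0,N}^2$ and $L=\lfloor\sqrt N\rfloor$. By Burkholder's inequality, $Z_{0,N}/\sqrt N$ is bounded in $\LL_p$.

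\emph{Step 1: subadditivity.} Let $0=n_0<\dots<n_k=N$ and $Y=(Y_1,\dots,Y_N)$. By the Markov property,
\[
\E[S_1+\dots+S_N\mid Y,X_{n_0},\dots,X_{n_k}]=\sum_jZ_{n_{j-1},n_j},
\]
and the terms on the right are martingale differences. The variable $Z_{0,N}$ is a conditional expectation of this sum. So $(a_N)$ is subadditive, and $a_N/N$ has a limit $J$. By Pythagoras' theorem,
\[
\E(Z_{0,L}+Z_{L,N-L}+Z_{N-L,N}-Z_{0,N})^2=2a_L+a_{N-2L}-a_N=o(N).
\]
Since $a_L=o(N)$, the variable $\Xi=Z_{0,N}-Z_{L,N-L}$ satisfies $\E\Xi^2=o(N)$.

\emph{Step 2: removing the end points.} We show that
\begin{equation}\label{ends}
\E\big(Z_{0,N}-\E[Z_{0,N}\mid Y]\big)^2=o(N).
\end{equation}
Given $Y=y$, the path $X=(X_0,\dots,X_N)$ has a density proportional to $f_{\theta_0}(x_0)\prod_jq(x_{j-1},x_j)$, where $q=q_{\theta_0}$. The reference measure is a product: Lebesgue measure for $x_0$, and the law of $y_j-\varepsilon_1$ for $x_j$.

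Let $X'$ be a conditionally independent copy of $X$ given $Y$. A vector $\mathsf s\in\{-1,1\}^{N+1}$ acts on $(X,X')$ by exchanging $X_j$ and $X_j'$ whenever $\mathsf s_j=-1$. This group action preserves the reference measure of the pair. Given $(X,X',Y)$, draw $\mathsf s$ with probability proportional to the conditional density of the exchanged pair. This amounts to resampling the pair within its orbit, so it preserves the law of the pair given $Y$. In particular, if $X''$ is the first path of the exchanged pair, then $(X'',Y)$ has the law of $(X,Y)$.

The density factorizes over consecutive times. Hence, given $(X,X',Y)$, the variables $\mathsf s_0$ and $\mathsf s_{j-1}\mathsf s_j$, $1\le j\le N$, are independent. The sign $\mathsf s_0$ is uniform, and $\mathsf s_{j-1}\mathsf s_j=-1$ with probability
\[
\varpi_j=\frac{q(X_{j-1},X_j')q(X_{j-1}',X_j)}{q(X_{j-1},X_j')q(X_{j-1}',X_j)+q(X_{j-1},X_j)q(X_{j-1}',X_j')} .
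\]
If the four states lie in $[-x,x]$, then $|1-2\varpi_j|\le1-c_x$ for some $c_x>0$, because $q$ is continuous and positive. By H\"older's inequality,
\[
\E\prod_{j=a+1}^b|1-2\varpi_j|\le\max_j\E|1-2\varpi_j|^{b-a}\le(1-c_x)^{b-a}+4\,\mathbb P(|X_0|>x).
\]
Since $x$ is arbitrary, the left side tends to $0$ as $b-a\to\infty$. Consider the event
\[
\mathcal E=\{\mathsf s_0=\mathsf s_N=-1,\ \mathsf s_L=\mathsf s_{N-L}=1\}.
\]
It follows that $\mathbb P(\mathcal E\mid X,X',Y)\to1/16$ in probability.

On $\mathcal E$, the path $X''$ agrees with $X'$ at times $0$ and $N$, and with $X$ at times $L$ and $N-L$. Therefore, on $\mathcal E$,
\[
Z_{0,N}(X',Y)-Z_{0,N}(X,Y)=\Xi(X'',Y)-\Xi(X,Y).
\]
So, for every $\epsilon>0$,
\[
\tfrac1{16}\,\mathbb P\big(|Z_{0,N}(X',Y)-Z_{0,N}(X,Y)|>2\epsilon\sqrt N\big)\le2\,\mathbb P(|\Xi|>\epsilon\sqrt N)+o(1)\longrightarrow0 .
\]
By the bound in $\LL_p$ with $p>2$, the second moment of this difference is $o(N)$. That moment is twice the left side of (\ref{ends}).

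\emph{Step 3: conclusion.} Let $F_N=N^{-1/2}\E[S_1+\dots+S_N\mid Y]$. By (\ref{ends}), $\E F_N^2\to J$. Let $F$ be $F_N$ truncated at $\pm N^{1/8}$. The bound in $\LL_p$ gives $\E(F-F_N)^2\to0$. By (\ref{deriv}),
\[
u^\top\mathcal DF=\sqrt N\,\E[FF_N]+O(N^{1/8})=\sqrt N\,(J+o(1)).
\]
Split a long sum of the $F(\Y_i)$ into residue classes modulo $N+L$ and apply Minkowski's inequality. Within a class the windows are separated by gaps of at least $L$. This gives
\[
v(F)\le(N+L)\Big(\Var F+CN^{1/4}\sum_{j\ge1}\varrho^{jL/2}\Big)=N(J+o(1)).
\]
Now (\ref{CR2}) yields $J^2\le J\,u^\top Iu$, so $J\le u^\top Iu$.
\end{proof}

\emph{Proof of (iii).} Fix $\delta,\epsilon>0$. Take the submodel of Lemma \ref{smooth} with $\nu$ within $\delta/2$ of $\nu_0$. By Lemma \ref{reveal}, choose $N$ with $J_N\le I+\epsilon\,\mathrm{Id}$. We give the statistician $X_0$ and the blocks
\[
B_j=(Y_{(j-1)N+1},\dots,Y_{jN},X_{jN}),\qquad 1\le j\le\lceil n/N\rceil .
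\]
Let $\Lambda_u(X_0,B_1)$ be the likelihood ratio of the images of $\Pi_{u,N}$ and $\Pi_{0,N}$. By the Markov property, the likelihood ratio of the enlarged sample at $u/\sqrt n$ is
\[
\frac{f_{\theta_0+u/\sqrt n}}{f_{\theta_0}}(X_0)\prod_j(1+W_j)^2,\qquad W_j=\Lambda_{u/\sqrt n}(X_{(j-1)N},B_j)^{1/2}-1 .
\]
The first factor tends to $1$ in probability. Put $Z_j=Z_{(j-1)N,jN}$. Proposition \ref{dqm} gives
\[
\E\big(W_j-u^\top Z_j/(2\sqrt n)\big)^2=o(1/n).
\]
Let $\E_j$ be the expectation given $X_0,B_1,\dots,B_{j-1}$. Then $\E_jZ_j=0$, and $\E_j(1+W_j)^2=1$ gives $2\E_jW_j=-\E_jW_j^2$. By orthogonality of martingale differences,
\[
2\sum_jW_j=n^{-1/2}\sum_ju^\top Z_j-\sum_j\E_jW_j^2+o_P(1).
\]
By the ergodic theorem, $\sum_j W_j^2$ and $\sum_j\E_jW_j^2$ both tend to $u^\top J_Nu/4$. Also $\max_j|W_j|\to0$ in probability. So the log-likelihood ratio equals
\[
n^{-1/2}\sum_ju^\top Z_j-\tfrac12u^\top J_Nu+o_P(1),
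\]
and $n^{-1/2}\sum_jZ_j\to\mathcal N(0,J_N)$ by the martingale central limit theorem.

Add one more independent observation, with law $\mathcal N((I+\epsilon\,\mathrm{Id}-J_N)^{1/2}u,\mathrm{Id})$. The information becomes exactly $I+\epsilon\,\mathrm{Id}$. For each fixed $u$, the parameter (\ref{sub}) at $u/\sqrt n$ lies in $\mathcal B_\delta$ for large $n$. Proposition \ref{lam}, applied to $U_n=\sqrt n(\check\theta_n-\theta_0)$, bounds the left side of (iii) from below by $\mathcal L((I+\epsilon\,\mathrm{Id})^{-1})$. Let $\epsilon\to0$.\qed

\section{Proof of the Applications}\label{proofapp}

\subsection{Checking the assumptions of Theorem \ref{main}}

\emph{Assumption \textbf{(G)}.} For the Gaussian, logistic and Student laws, $g^*$ is positive and $g^*(t)\asymp(1+|t|)^a\exp(-c|t|^j)$ for some $a\in\R$ and $j\in\{1,2\}$. This implies (\ref{decay}). The integral condition holds for every $p$ in the first two cases. In the Student case $g'/g$ and $g''/g$ are bounded, so it holds for every $p$ smaller than the number of degrees of freedom.

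\emph{Assumptions \textbf{(D)} and \textbf{(I)}.} Conditions \textbf{(D)} and \textbf{(I)}(a) are immediate in all the examples.

For the linear and threshold models, the slopes at $\pm\infty$ are invariant under translation, which gives (b). In (c) the right side is bounded, while the left side is bounded only for $w=0$.

For the exponential model, letting $x\to\infty$ in (b) gives $\phi_1=\phi_{0,1}$ and $\phi_1d=d$. So $d=0$, and then $\phi=\phi_0$. In (c) the left side is odd and the right side is even. So $w_1x+(w_2x-w_3\phi_{0,2}x^3)e^{-\phi_{0,3}x^2}=0$, and $w=0$.

For $b_\phi=\phi/(1+x^2)$, letting $x\to\infty$ gives $d=0$ in both (b) and (c), and the conclusions follow.

\emph{Assumption \textbf{(N)}.} If $b_0(x)=\phi_0x$, then $\Phi_0(t)=\prod_{j\ge0}g^*(\sigma_0\phi_0^jt)$ has no zero. If $b_0$ is bounded, then $\Phi_0(t)/g_0^*(t)=\E e^{\ii tb_0(X_1)}$ is entire, so its zeros are isolated. In both cases $\Phi_0\nu_0^*$ vanishes on an interval only if $\nu_0^*$ does.

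\subsection{Proof of Proposition \ref{gauss}}

We use two classical formulas for a stationary Gaussian ARMA sequence with spectral density $\varphi/(2\pi)$; see \cite{BD}. First, the Fisher information of $N$ observations in the direction $(u,w)$ of $(\theta,\sigma_\varepsilon^2)$ is $N\mathcal W(u,w)+o(N)$. Second, if $h=\sum_{j=0}^{k-1}c_jy_1y_{1+j}$ and $P(\omega)=\sum_jc_j\cos j\omega$, then $v(h)=\pi^{-1}\int_{-\pi}^\pi P^2\varphi^2$.

For $\alpha(t)=-wt^2\nu_0^*(t)/2$, the form $D(u,\alpha)$ is the derivative along the Gaussian model. The Cram\'er--Rao inequality for $\sum_{i\le N}h(\Y_i)$ gives $(D(u,\alpha)h)^2\le\mathcal W(u,w)v(h)$ on $\cH$. By (\ref{Ik}), $u^\top Iu\le\min_w\mathcal W(u,w)$.

Conversely, fix $k$. By (\ref{CR}), (\ref{vbound}) and the Hahn--Banach theorem, there is $W\in\LL_{4/3}$ with $D(u,\alpha_u)e_\bt=\E[We_\bt(\Y_1)]$ for all $\bt\in\R^k$. The observations have all moments, so $\alpha_u$ is smooth. Put $w=-\alpha_u''(0)$, which is real. Differentiating twice at $\bt=0$ gives, for $0\le j<k$,
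\[
\E[WY_1Y_{1+j}]=u^\top\nabla_\theta\Cov_\theta(X_0,X_j)\big|_{\theta_0}+w1_{j=0}
=\frac1{2\pi}\int_{-\pi}^\pi(u^\top\nabla\varphi_{\theta_0}+w)\cos j\omega\,d\omega .
\]
The quadratic polynomial $h$ above is a limit in $\LL_4$ of elements of $\cH$: replace each $y_j$ by $\epsilon^{-1}\sin\epsilon y_j$. So (\ref{CR}) gives
\[
\Big(\frac1{2\pi}\int_{-\pi}^\pi P\,(u^\top\nabla\varphi_{\theta_0}+w)\Big)^2\le u^\top Iu\ \frac1\pi\int_{-\pi}^\pi P^2\varphi_{\theta_0}^2
\]
for every cosine polynomial $P$. Let $P$ tend uniformly to $(u^\top\nabla\varphi_{\theta_0}+w)/\varphi_{\theta_0}^2$. This gives $\mathcal W(u,w)\le u^\top Iu$.\qed

\begin{thebibliography}{99}\small

\bibitem{BD} P.~J. Brockwell and R.~A. Davis. \emph{Time Series: Theory and Methods}, 2nd ed. Springer, 1991.

\bibitem{Cha} K.~C. Chanda. Large sample analysis of autoregressive moving-average models with errors in variables. \emph{J. Time Ser. Anal.} 16, 1995.

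\bibitem{CT} F. Comte and M.-L. Taupin. Semiparametric estimation in the (auto)-regressive $\beta$-mixing model with errors-in-variables. \emph{Math. Methods Statist.} 10, 2001.

\bibitem{DST} J. Dedecker, A. Samson and M.-L. Taupin. Estimation in autoregressive model with measurement error. \emph{ESAIM Probab. Stat.} 18:277--307, 2014.

\bibitem{DMOH} R. Douc, E. Moulines, J. Olsson and R. van Handel. Consistency of the maximum likelihood estimator for general hidden Markov models. \emph{Ann. Statist.} 39, 2011.

\bibitem{DMR} R. Douc, E. Moulines and T. Ryd\'en. Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. \emph{Ann. Statist.} 32, 2004.

\bibitem{Dou} P. Doukhan. \emph{Mixing: Properties and Examples}. Springer, 1994.

\bibitem{ElK} S. El Kolei. Parametric estimation of hidden stochastic model by contrast minimization and deconvolution. \emph{Metrika} 76:1031--1081, 2013. arXiv:1202.2559.

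\bibitem{EP} S. El Kolei and F. Pelgrin. Parametric inference of hidden discrete-time diffusion processes by deconvolution. arXiv:1512.08193, 2015.

\bibitem{Feu} A. Feuerverger. An efficiency result for the empirical characteristic function in stationary time-series models. \emph{Canad. J. Statist.} 18, 1990.

\bibitem{FM} A. Feuerverger and P. McDunnough. On the efficiency of empirical characteristic function procedures. \emph{J. Roy. Statist. Soc. B} 43, 1981.

\bibitem{GLL1} \'E. Gassiat, S. Le Corff and L. Leh\'ericy. Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. \emph{J. Mach. Learn. Res.} 21, 2020.

\bibitem{GLL2} \'E. Gassiat, S. Le Corff and L. Leh\'ericy. Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.} 50, 2022.

\bibitem{GR} \'E. Gassiat and J. Rousseau. Nonparametric finite translation hidden Markov models and extensions. \emph{Bernoulli} 22:193--212, 2016.

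\bibitem{GRV} \'E. Gassiat, J. Rousseau and E. Vernet. Efficient semiparametric estimation and model selection for multidimensional mixtures. \emph{Electron. J. Stat.} 12, 2018.

\bibitem{HM} M. Hairer and J.~C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser, 2011.

\bibitem{HRS} A. Harvey, E. Ruiz and N. Shephard. Multivariate stochastic variance models. \emph{Rev. Econom. Stud.} 61, 1994.

\bibitem{HS} Y. Hu and S.~M. Schennach. Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76, 2008.

\bibitem{HLY} Y. Huang, C. Li and Q. Yao. Estimation and inference for latent Markov models by Fourier recursions. arXiv:2609.07392, 2026.

\bibitem{Kat} Y. Katznelson. \emph{An Introduction to Harmonic Analysis}, 3rd ed. Cambridge University Press, 2004.

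\bibitem{LY} L. Le Cam and G.~L. Yang. On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.} 16, 1988.

\bibitem{MR} D. Moss and J. Rousseau. Efficient Bayesian estimation and use of cut posterior in semiparametric hidden Markov models. \emph{Electron. J. Stat.} 18, 2024. arXiv:2203.06081.

\bibitem{vdB} J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. \emph{Comm. Math. Phys.} 152, 1993.

\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{vdVW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{vH} R. van Handel. The stability of conditional Markov processes and Markov chains in random environments. \emph{Ann. Probab.} 37, 2009.

\end{thebibliography}

\end{document}
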